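# Uniform Error of Random Fourier HSIC in Subspace Learning with Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang and Dy (2017) learn a projection $W\in\mathbb R^{d\times q}$ from $n$ samples by maximizing HSIC-RFF, an approximation of the Hilbert-Schmidt Independence Criterion (HSIC) with $m$ and $l$ random Fourier features for the two variables. Their error bound concerns a fixed projection, so it does not cover the learned one. We study the expected largest error over all projections with $\|W\|_F\le R$. For standard Gaussian covariates, unit-bandwidth Gaussian kernels, $R\ge1$ and $n\ge dq(mq+\log d)$, its worst case over outcomes is, up to absolute constants,

$$\min\Big\{1,\ \sqrt{q/m}+\frac1{\sqrt l}+\frac{dq\log R}{nm}\Big\}.$$

The same holds for every isotropic log-concave covariate distribution, with a gap of at most $O(\sqrt{\log 2q})$ between the upper and lower bounds. Optimal bounds for uniform kernel approximation give a term $\sqrt{q\log R/m}$ and require $\log R=o(m/q)$. In our setting, the requirement on the radius is $\log R=o(nm/(dq))$. We also find the exact worst-case mean squared error at a fixed projection, over all data sets of even size and all normalized shift-invariant kernels, and show that the original bound fails for large $l$.

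## Introduction

Treatment effects are often estimated by matching each individual to a similar one in the opposite group, and the quality of a match depends on the representation of the covariates. Chang and Dy (2017) match in a subspace chosen to maximize HSIC (Gretton et al. 2005) with the outcome. To avoid quadratic cost, they replace the two kernels by $m$ and $l$ random Fourier features (Rahimi and Recht 2007). Their Theorem 1 states that the resulting error satisfies

$$\mathbb E|\mathrm{Err}|\le\frac n{n-1}\Big(\frac{\sqrt{3n\log n}}{\sqrt{ml}}+\frac{2n\log n}{ml}\Big).\tag{1}$$

This bound grows with $n$, although the authors observe that the error does not. More importantly, it treats the projection as fixed, while the algorithm chooses the projection after the features are drawn. A finite sum of cosines is almost periodic, so an optimizer can use a large projection to align the features with the outcome and report dependence that the exact kernel does not detect. We determine the size of this effect.

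This paper makes three contributions.

1. For a fixed projection, we replace (1) by a bound that is valid for all data and all normalized shift-invariant kernels. It is attained for every even $n$, every $m$ and $l$, and every value of HSIC (Theorem 1).
2. For isotropic log-concave covariates, Gaussian kernels and $n\ge dq(mq+\log d)$, we determine the worst-case uniform error over a ball of projections of any radius $R\ge1$ (Theorem 2, the main result). The bounds match up to constants for Gaussian covariates, and up to $O(\sqrt{\log2q})$ in general.
3. We give upper and lower bounds without the condition on $n$. For such covariates and kernels, fixed $q$, $n\ge d$ and $R\ge d^2$, they show that the worst-case uniform error vanishes exactly when $m,l\to\infty$ and $d\log R=o(nm)$ (Corollary 1).

The next section discusses earlier bounds. We then state the results and apply them to the learning objective. The supplemental material contains the proofs.

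## Related Work

Earlier error bounds for random features are of two kinds:

- **Bounds for a fixed representation.** Sutherland and Schneider (2015) prove an $O(m^{-1/2})$ bound for the squared maximum mean discrepancy. The same reasoning gives $O(m^{-1/2}+l^{-1/2})$ for HSIC, so the new part of Theorem 1 is the exact value. Zhang et al. (2018) use random features for independence testing. Pérez-Suay and Camps-Valls (2016) bound the error in the product of the two kernel matrices.
- **Bounds uniform over a domain.** Sriperumbudur and Szabó (2015) bound the largest kernel error on a subset of $\mathbb R^q$ of large diameter $R$ by $O(\sqrt{q\log R/m})$. The logarithm cannot be removed (Csörgő and Totik 1983).

The second kind gives the best earlier guarantee that we know for a learned projection. For bounded data it yields $O(\sqrt{q\log R/m}+l^{-1/2})$, with the scales of the data and the frequencies absorbed into $R$. At $R=e^{m/q}$ this guarantee is trivial, whereas for Gaussian covariates Theorem 2 still gives $O(\sqrt{q/m}+l^{-1/2})$. The gain requires an assumption on the covariates, as an example below shows.

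A separate literature bounds the sampling error of kernel dependence measures uniformly over learned representations (Fukumizu, Bach, and Jordan 2009; Ni and Huo 2024; Xu, Liu, and Sutherland 2024). It compares a sample statistic with its population value. We compare two statistics computed on the same sample.

Our proofs adapt several known ideas. Ying and Campbell (2010) and Sriperumbudur (2016) control families of kernels by chaining a Rademacher chaos of order two. Lemma 2 carries this argument to all even orders to obtain an exponential moment. The upper bound for large projections uses the Riesz products of Rudin (1960). The corresponding lower bound is a quantitative form of the proof of Kronecker's theorem by Bohr and Jessen (1932).

## Proposed Analysis

Let $X\in\mathbb R^{n\times d}$, $n\ge2$, have rows $x_1,\dots,x_n$, and let $y_1,\dots,y_n$ be the outcomes. The kernels $k_X$ on $\mathbb R^q$ and $k_Y$ are real, continuous, shift-invariant and equal to one on the diagonal. Their random features are

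$$f_j(z)=\sqrt2\cos(u_j\cdot z+\beta_j)\quad(j\le m),\qquad g_j(y)=\sqrt2\cos(v_j\cdot y+\gamma_j)\quad(j\le l).$$

The frequencies follow the two spectral distributions, and the phases are uniform on $[0,2\pi]$. All are independent of each other and of the data. Chang and Dy omit the factor $\sqrt2$, which is needed for unbiasedness. A *Gaussian kernel* always has unit bandwidth here, so its frequencies are standard normal. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 1 (Approximation Error)** *Let $K_W$ and $L$ be the kernel matrices of the points $W^Tx_i$ and $y_i$. Put $F_W=(f_j(W^Tx_i))_{ij}$, $G=(g_j(y_i))_{ij}$, $\hat K_W=F_WF_W^T/m$, $\hat L=GG^T/l$ and $H=I-\mathbf 1\mathbf 1^T/n$. Define*

$$h(W)=\frac{\mathrm{Tr}(K_WHLH)}{n^2},\qquad T(W)=\frac{\mathrm{Tr}(\hat K_WH\hat LH)}{n^2},$$

$$\mathrm{Err}(W)=\frac n{n-1}\big(T(W)-h(W)\big),\qquad \mathcal E(R)=\mathbb E\sup_{\|W\|_F\le R}|\mathrm{Err}(W)|.$$

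The HSIC and HSIC-RFF statistics of Chang and Dy are $\frac n{n-1}h$ and $\frac n{n-1}T$. We always have $0\le h\le1$ and $0\le T\le4$. When the data are random, $\mathcal E(R)$ averages over them too.

### Error at a Fixed Projection

**Theorem 1 (Exact Worst Case)** *Fix the data, the kernels and $W$, and write $h=h(W)$. Suppose $m\le l$; otherwise exchange them. Then*

$$\mathbb E\,\mathrm{Err}(W)^2\le\Big(\frac n{n-1}\Big)^2\Big(\frac{3h-2h^2}{2m}+\frac{h^2}{2l}+\frac{3h-2h^2}{4ml}\Big).$$

*For every even $n$, every $m\le l$ and every $h\in[0,1]$, some data and kernels give equality.*

In particular, $\mathbb E|\mathrm{Err}|\le\frac{3n}{2(n-1)}\sqrt{h/\min(m,l)}$. This is at most $\sqrt{3h\max(m,l)/(4n\log n)}$ times the right side of (1).

Inequality (1) cannot hold for all $m$ and $l$. Take Gaussian kernels, $d=q=W=1$, and $x_i=y_i=\pm1$ with equally many of each sign. Then

$$T=\Big(\frac1m\sum_j2\sin^2u_j\sin^2\beta_j\Big)\Big(\frac1l\sum_j2\sin^2v_j\sin^2\gamma_j\Big).\tag{2}$$

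Averaging over the second factor gives a positive lower bound on $\mathbb E|\mathrm{Err}|$ that does not depend on $l$. The right side of (1) tends to zero as $l\to\infty$.

### Error over a Ball of Projections

From now on the $x_i$ are independent copies of a random vector $x$, whose law we call the *design*. The outcomes may depend on $X$ in any way. A design is *isotropic* if it has mean zero and identity covariance.

**Definition 2 (Regular Design)** *Let $\omega$ be uniform on the unit circle. Let $\mathcal C_q$ consist of the laws of $\Theta\omega$, where $\Theta$ is any random $q\times2$ matrix independent of $\omega$. For $a\ge1$, the design is $a$-regular if for each $W\in\mathbb R^{d\times q}$ there is $Q\in\mathcal C_q$ such that*

$$\mathbb E\,\phi(W^Tx)\le2\Big(\int\phi^a\,dQ\Big)^{1/a}\quad\text{for all measurable }\phi\ge0.$$

**Lemma 1 (Examples)** *Centered Gaussian designs are 1-regular. So are linear images of spherically symmetric vectors of dimension at least two, and of vectors with independent symmetric unimodal coordinates. Every centered log-concave design is $a$-regular with $a=\log_2(4q+2)$.*

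**Theorem 2 (Uniform Approximation Error)** *Let the design be isotropic, log-concave and $a$-regular, and let $k_X$ be Gaussian. Suppose $R\ge1$ and $n\ge dq(mq+\log d)$. For all outcomes and every $k_Y$,*

$$\mathcal E(R)\le C\min\Big\{1,\ \sqrt{\frac{aq}m}+\frac1{\sqrt l}+\frac{dq\log R}{nm}\Big\}.$$

*If $y_i$ is the sign of the first coordinate of $x_i$ and $k_Y$ is Gaussian, then*

$$\mathcal E(R)\ge c\min\Big\{1,\ \sqrt{\frac qm}+\frac1{\sqrt l}+\frac{dq\log R}{nm}\Big\}.$$

The bounds match up to absolute constants for the Gaussian design and for the uniform designs on the ball and the cube. For bounded $q$, they match for every isotropic log-concave design. The last term has a simple reading: the optimizer controls about $dq\log R$ bits, and the feature matrix has $nm$ entries.

Some assumption on the covariates is necessary. For the data in (2), a scalar projection $w$ replaces $u_j$ by $wu_j$. Dirichlet's approximation theorem gives an integer $1\le w\le20^m$ with $|\sin(wu_j)|\le\pi/20$ for all $j$. The first factor in (2) is then below $0.05$, while its exact counterpart $(1-e^{-2w^2})/2$ exceeds $0.43$. Hence $\mathcal E(20^m)\ge c$ for these data, however large $n$ is.

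The next two bounds are ingredients of Theorem 2 and hold for all $n\ge2$.

**Proposition 1 (General Upper Bound)** *Let the design be $a$-regular, with arbitrary outcomes and kernels. Choose $\eta>0$ with $\mathbb E\min\{1,\eta^2|u_1|^2|x|^2\}\le1/m$. Then*

$$\mathcal E(R)\le C\sqrt{\frac{aq}m\Big(1+\frac{dq\log(1+2R/\eta)}n\Big)}+\frac C{\sqrt l}.$$

Such an $\eta$ always exists, so no moments of the covariates or frequencies are needed. For an isotropic design and Gaussian $k_X$, one can take $\eta=(dqm)^{-1/2}$.

**Proposition 2 (General Lower Bound)** *Let the design be isotropic and log-concave, let both kernels be Gaussian, and let $y_i=\mathrm{sign}(x_{i1})$. For $R\ge1$,*

$$\mathcal E(R)\ge c\min\Big\{1,\ \sqrt{\frac qm}+\frac1{\sqrt l}+\frac{dq\log_+(R/(dq))}{(n+dq^2)\,m}\Big\}.$$

**Corollary 1 (Consistency Threshold)** *Fix $q$. Consider a sequence of problems with isotropic log-concave designs, Gaussian kernels, $n\ge d$ and $R\ge d^2$. Then $\mathcal E(R)\to0$ for every choice of outcomes if and only if $m,l\to\infty$ and $d\log R=o(nm)$.*

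### Optimization

Chang and Dy maximize $\hat J(W)=\frac n{n-1}T(W)-\lambda\|W\|_F^2$, with $\lambda>0$, in place of the exact objective $J$, which uses $h$. Both objectives vanish at $W=0$ and are negative when $\|W\|_F^2>8/\lambda$. Every global maximizer $\hat W$ of $\hat J$ therefore satisfies

$$\mathbb E\big[\max_WJ(W)-J(\hat W)\big]\le2\,\mathcal E\big(\sqrt{8/\lambda}\big).$$

For a local optimizer, $\mathcal E(R)$ bounds the expected approximation error simultaneously at all iterates of norm at most $R$.

**Complexity Analysis** The estimator is unchanged, and so is its cost. In the setting of Theorem 2, suppose $\log R\le n/(dq)$. Then $m=O(aq/\varepsilon^2)$ and $l=O(1/\varepsilon^2)$ features give uniform error $\varepsilon$. For small $\varepsilon$ and worst-case outcomes, $m=\Omega(q/\varepsilon^2)$ and $l=\Omega(1/\varepsilon^2)$ are necessary.

## Conclusion

For Gaussian kernels, isotropic log-concave covariates and $n\ge dq(mq+\log d)$, the radius of the search region enters the worst-case error of HSIC-RFF only through $dq\log R/(nm)$. Our analysis leaves two gaps. For general log-concave designs, the bounds differ by a factor $O(\sqrt{\log2q})$. For smaller samples, Corollary 1 locates the consistency threshold at fixed $q$, but the rates in Propositions 1 and 2 do not always match.

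## Supplemental Material

We use the following standard facts.

**(F1)** A real polynomial $Z$ of degree at most $2k$ in independent random signs satisfies $\|Z\|_r\le r^k\|Z\|_2$ for $r\ge2$ (Bonami 1970).

**(F2)** A class of functions with values in $[-B,B]$ and pseudo-dimension at most $q$ has a $\delta$-cover in $L^2(\mu)$ of size at most $(CB/\delta)^{Cq}$, for every probability measure $\mu$ and $0<\delta\le B$. Over a class of sets of VC dimension $O(d)$, the expected largest deviation of an $n$-point empirical measure is $O(\sqrt{d/n})$ (van der Vaart and Wellner 1996).

**(F3)** Products and linear images of log-concave laws are log-concave. A centered log-concave density $p$ on $\mathbb R^N$ satisfies $\sup p\le e^Np(0)$ (Fradelizi 1997). If $p$ is isotropic, then $\sup p\le(256\sqrt N)^N$. If also $N=1$, then $\sup p\le1$, the fourth moment is at most $C$, and each side of the origin has mass at least $1/e$ (Lovász and Vempala 2007).

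**(F4)** For i.i.d. centered variables, $\mathbb E|m^{-1}\sum_{j\le m}\xi_j|\ge c\,\mathbb E|\xi_1|/\sqrt m$. This follows from symmetrization and Khintchine's inequality.

### Proof of Theorem 1

Let $c_{ij}$ be the empirical covariance of $f_i$ and $g_j$, normalized by $1/n$. Then $T=(ml)^{-1}\sum c_{ij}^2$ and $\mathbb ET=h$. Let $p_\pm$ be the bilinear empirical covariance of $e^{\mathrm iu_1\cdot W^Tx}$ and $e^{\pm\mathrm iv_1\cdot y}$. We have $|p_\pm|\le1$ and

$$c_{11}=\mathrm{Re}\big(p_+e^{\mathrm i(\beta_1+\gamma_1)}+p_-e^{\mathrm i(\beta_1-\gamma_1)}\big).$$

Hence $\psi:=\mathbb E[c_{11}^2\mid u_1,v_1]=(|p_+|^2+|p_-|^2)/2$ lies in $[0,1]$ and has mean $h$. Put $\psi_1=\mathbb E[\psi\mid u_1]$ and $\psi_2=\mathbb E[\psi\mid v_1]$. By orthogonality,

$$\mathrm{Var}\,\psi_1+\mathrm{Var}\,\psi_2\le\mathrm{Var}\,\psi\le h-h^2.\tag{3}$$

A sinusoid $s$ in a uniform phase satisfies $\mathbb Es^4=\frac32(\mathbb Es^2)^2$. By Cauchy-Schwarz, two sinusoids in the same phase satisfy $\mathbb Es^2s'^2\le\frac32\mathbb Es^2\,\mathbb Es'^2$. Applying this to $\beta_1$, to $\gamma_1$, and to both in turn gives

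$$\mathbb Ec_{11}^2c_{12}^2\le\tfrac32\mathbb E\psi_1^2,\qquad\mathbb Ec_{11}^2c_{21}^2\le\tfrac32\mathbb E\psi_2^2,\qquad\mathbb Ec_{11}^4\le\tfrac94\mathbb E\psi^2.$$

For the last bound, write $(\mathbb E_{\beta_1}c_{11}^2)^2$ using two independent copies of $\beta_1$ before averaging over $\gamma_1$. Expanding $T^2$ and using (3) with $m\le l$,

$$\begin{aligned}ml\,\mathbb ET^2&\le(m-1)(l-1)h^2+\tfrac32\big((l-1)h+(m-1)h^2\big)+\tfrac94h\\&=\big((m-1)h^2+\tfrac32h\big)\big(l+\tfrac12\big).\end{aligned}$$

Dividing by $ml$ and subtracting $h^2$ proves the bound.

For equality, use the data in (2), a formula that holds for any kernels. Let $v_j=\pm\pi/2$ with equal probabilities. Let $u_j=\pm\pi/2$ with probability $h/2$ each, and $u_j=0$ otherwise. The two independent factors have means $h$ and $1$, and second moments $((m-1)h^2+\frac32h)/m$ and $1+1/(2l)$. ∎

### Proof of Lemma 1

The classes $\mathcal C_q$ consist of symmetric laws and are closed under mixtures and linear maps. They are also closed under convolution. Indeed, an independent copy of $\omega$ can be written as $O\omega$ for an independent uniform rotation $O$, and $\Theta\omega+\Theta'O\omega=(\Theta+\Theta'O)\omega$.

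A spherically symmetric law in dimension at least two is a mixture of uniform laws on centered circles. A symmetric unimodal law on a line is a scale mixture of the uniform law on $[-1,1]$, which is a projection of the uniform law on the sphere in $\mathbb R^3$. With the closure properties, this proves the claims for $a=1$.

Now let $x$ be centered and log-concave. If $W^Tx$ is not identically zero, it has a centered log-concave density $p$ on a subspace of dimension $1\le r\le q$. Given its direction $\theta$, its length has a log-concave density $g(t)\propto t^{r-1}p(t\theta)$. For $0<s\le1$, (F3) gives

$$p(st\theta)\ge p(t\theta)^sp(0)^{1-s}\ge e^{-r(1-s)}p(t\theta)\ge s^rp(t\theta).$$

Thus $g(st)\ge s^{2r-1}g(t)$, and integrating over $s$ yields $tg(t)\le2r$. Since $g$ is unimodal, its least nonincreasing majorant has integral at most $2r+1$. Reflection gives a symmetric unimodal majorant of mass at most $4q+2=2^a$.

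Mixing over $\theta$, the law of $W^Tx$ is at most $2^aQ$ for some $Q\in\mathcal C_q$. Therefore $\mathbb E\phi\le(\mathbb E\phi^a)^{1/a}\le2(\int\phi^adQ)^{1/a}$. ∎

### Proof of Proposition 1

The main tool is an exponential inequality that holds at all scales simultaneously.

**Lemma 2** *There is an absolute constant $C_0$ with the following property. Fix $u_1,\dots,u_m\in\mathbb R^q$ and complex $b_j$ with $|b_j|\le1$. Let $S(z)=\sum_j\epsilon_jb_je^{\mathrm iu_j\cdot z}$ with independent random signs $\epsilon_j$. Then*

$$\mathbb E\sup_{Q\in\mathcal C_q}\int\exp\Big(\frac{|S|^2}{C_0qm}\Big)dQ\le2.$$

*Proof.* It suffices to take the supremum over the laws of $\Theta\omega$ with $\Theta$ deterministic. For $s\in\mathbb R^2$, let $\kappa(s)=\mathbb Ee^{\mathrm is\cdot\omega}=J_0(|s|)$. This Bessel function is 1-Lipschitz and satisfies $|\kappa(s)|\le\min\{1,|s|^{-1/2}\}$. Let $\mathcal K$ be the class of functions $\kappa_\Theta(\xi)=\kappa(\Theta^T\xi)$.

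*Entropy.* Let $0<\delta\le1$. Clipping both coordinates of $s$ to $[-B,B]$, with $B=64/\delta^2$, changes $\kappa(s)$ by at most $\delta/4$. Clipped linear functions on $\mathbb R^q$ have pseudo-dimension at most $q$. Applying (F2) to each coordinate, $\mathcal K$ has a $\delta$-net of size at most $(2/\delta)^{Cq}$ in every $L^2(\mu)$.

*Increments.* Fix $k\ge1$. For $J=(j_1,\dots,j_{2k})\in[m]^{2k}$, put

$$\epsilon_J=\prod_t\epsilon_{j_t},\qquad b_J=\prod_{t\le k}b_{j_t}\prod_{t>k}\bar b_{j_t},\qquad u_J=\sum_{t\le k}u_{j_t}-\sum_{t>k}u_{j_t}.$$

Define $Z[\phi]=\sum_J\epsilon_Jb_J\phi(u_J)$, so that $Z[\kappa_\Theta]=\mathbb E_\omega|S(\Theta\omega)|^{2k}$.

The numbers $\mathbb E\epsilon_J\epsilon_{J'}$ are nonnegative. Their row sums $w_J$ satisfy $w_J\ge1$ and $\sum_Jw_J=\mathbb E(\sum_j\epsilon_j)^{4k}\le(4km)^{2k}$. Let $\mu$ be the probability measure proportional to $\sum_Jw_J\delta_{u_J}$. The inequality $2|st|\le s^2+t^2$ gives

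$$\|Z[\phi]\|_2^2\le\sum_Jw_J\phi(u_J)^2\le(4km)^{2k}\|\phi\|_{L^2(\mu)}^2.$$

*Chaining.* Approximate each $\kappa_\Theta$ along $2^{-i}$-nets of $\mathcal K$ in $L^2(\mu)$, starting from the zero function at $i=0$. The approximations converge at every $u_J$. At level $i\ge1$ there are at most $e^{Cqi}$ increments $\phi$, each of norm at most $3\cdot2^{-i}$. By (F1) with $r=2+Cqi/k$,

$$\mathbb E\max_\phi|Z[\phi]|\le e^{Cqi/r}r^k(4km)^k\,3\cdot2^{-i}\le3\cdot2^{-i}\big(4em(2k+Cqi)\big)^k.$$

Since $(k+i)^k\le(2k)^ke^{i/2}$ and $e^{1/2}<2$, summing over $i$ gives $\mathbb E\sup_\Theta Z[\kappa_\Theta]\le(C'qkm)^k$ for an absolute constant $C'$. Expand the exponential, use $k^k/k!\le e^k$, and take $C_0=2eC'$. ∎

*Exponential moment of the kernel error.* Write $\Delta(z,z')=m^{-1}\sum_jf_j(z)f_j(z')-k_X(z,z')$. Then $\Delta(z,z')=\mathrm{Re}\,E_1(z-z')+\mathrm{Re}\,E_2(z+z')$, where

$$E_1(z)=\frac1m\sum_je^{\mathrm iu_j\cdot z}-\mathbb Ee^{\mathrm iu_1\cdot z},\qquad E_2(z)=\frac1m\sum_je^{2\mathrm i\beta_j}e^{\mathrm iu_j\cdot z}.$$

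Define

$$V=\frac12\sum_{t=1}^2\sup_{Q\in\mathcal C_q}\int\exp\Big(\frac{m|E_t|^2}{4C_0q}\Big)dQ\ \ge1.$$

Each supremum is a convex functional of $E_t$. Symmetrization replaces $E_t$ by $2S/m$, so Lemma 2 gives $\mathbb EV\le2$.

Put $\zeta=m/(16C_0aq)$. If $z,z'$ are independent with law $Q\in\mathcal C_q$, then the laws of $z\pm z'$ lie in $\mathcal C_q$. Using $\Delta^2\le2|E_1|^2+2|E_2|^2$ and convexity, we get $\iint e^{a\zeta\Delta^2}dQ\,dQ\le V$. Applying regularity to each argument gives, for every $W$ and $i\ne j$,

$$\mathbb E_X\exp\big(\zeta\Delta(W^Tx_i,W^Tx_j)^2\big)\le4V^{1/a}\le4V.\tag{4}$$

This also holds for $i=j$, since the laws of $0$ and $2z$ lie in $\mathcal C_q$.

*A net of projections.* Let $N=\lfloor n/2\rfloor$ and $A_W=n^{-2}\|\hat K_W-K_W\|_F^2$. By Hoeffding's (1963) averaging over matchings, $A_W$ is a convex combination of means of $N$ squared entries that are independent given the features. For the diagonal entries, average over subsets of size $N$. Jensen's inequality and (4) give $\mathbb E_Xe^{\zeta NA_W}\le(4V)^N$.

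Every subset of the ball of radius $R$ has an $\eta$-net $\mathcal N$ contained in that subset with

$$\log|\mathcal N|\le D:=dq\log(1+2R/\eta).$$

Bounding a maximum of exponentials by their sum,

$$\mathbb E\max_{W\in\mathcal N}A_W\le\frac{\mathbb E\log(4V)+D/N}\zeta\le\frac{Caq}m\Big(1+\frac Dn\Big).\tag{5}$$

*Leaving the net.* If $\|W-W'\|_F\le\eta$, the $(i,i')$ entry of $\hat K_W-\hat K_{W'}$ has absolute value at most

$$\frac4m\sum_j\big(\min\{1,\eta|u_j||x_i|\}+\min\{1,\eta|u_j||x_{i'}|\}\big).$$

This has $L^2$ norm at most $8/\sqrt m$. Therefore

$$\mathbb E\sup_{\|W-W'\|_F\le\eta}n^{-1}\|\hat K_W-\hat K_{W'}\|_F\le8/\sqrt m.\tag{6}$$

By Jensen's inequality, the same holds for $K_W$. Finally, $\|\hat L\|_F\le2n$ and $\|K_W\|_F\le n$ imply

$$|T(W)-h(W)|\le\frac2n\|\hat K_W-K_W\|_F+\frac1n\|\hat L-L\|_F.$$

The last term has mean at most $2/\sqrt l$. Combining this with (5) and (6) proves Proposition 1. ∎

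### Integer Relations Among the Frequencies

Both remaining bounds use the fact that Gaussian frequencies satisfy few approximate integer relations.

**Lemma 3** *Let $q\le M$, let $U$ be an $M\times q$ standard Gaussian matrix, and let $U_r$ consist of its first $r$ columns. There is an absolute constant $C_1$ such that, with probability at least $1-1/(100M)$,*

$$s_{\min}(NU_r)\ge s_M:=e^{-C_1Mq}$$

*for every $r\le q$ and every $r\times M$ matrix $N$ of rank $r$ with integer entries in $[-3,3]$.*

*Proof.* The matrix $NU_r$ has the law of $(NN^T)^{1/2}\Gamma$, where $\Gamma$ is $r\times r$ standard Gaussian. Since $NN^T$ has determinant at least $1$ and trace at most $9Mq$, its least eigenvalue is at least $(9Mq)^{-q}$.

If $s_{\min}(\Gamma)\le\delta$, some column of $\Gamma$ lies within $\sqrt r\delta$ of the span of the others. This has probability at most $r^{3/2}\delta$. There are at most $q7^{Mq}$ matrices $N$. Take $\delta=(100Mq^{5/2}7^{Mq})^{-1}$ and apply a union bound. Then $\delta(9Mq)^{-q/2}\ge e^{-C_1Mq}$ for large $C_1$. ∎

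### Proof of Proposition 2

Let $\tilde y=Hy$. Since the outcomes are $\pm1$,

$$H\hat LH=\bar B\,\tilde y\tilde y^T,\qquad HLH=b_0\,\tilde y\tilde y^T,$$

where $\bar B$ is the second factor in (2) and $b_0=\mathbb E\bar B=(1-e^{-2})/2$. We bound $\mathcal E(R)$ below by each of the three terms, capped at one. By Jensen's inequality, we may average $T-h$ over any of the random variables before taking the supremum.

**Step 1: the terms $m^{-1/2}$ and $l^{-1/2}$.** Define

$$\varphi(t)=\mathbb E\Big|\frac1n\sum_i\tilde y_ie^{\mathrm itx_{i1}}\Big|^2=\mathbb E\,\frac1{n^2}\sum_{i,j}\tilde y_i\tilde y_j\cos\big(t(x_{i1}-x_{j1})\big).$$

This function is even and vanishes at zero. By (F3), its fourth derivative is bounded by $C$. Hence

$$\varphi(t)=bt^2+O(t^4),\qquad\varphi'(t)=2bt+O(|t|^3),\tag{7}$$

where

$$b=\mathbb E\Big(\frac1n\sum_i\tilde y_ix_{i1}\Big)^2\ge\big((1-1/n)\,\mathbb E|x_{11}|\big)^2\ge c.$$

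Take $W=\delta e_1\theta^T$, where $\theta\in\mathbb R^q$ is a unit vector and $\delta\le1$ is a small absolute constant. With $\xi$ standard normal and $\Psi(\theta)=m^{-1}\sum_j\varphi(\delta\,\theta\cdot u_j)$,

$$\mathbb E[T-h\mid u_1,\dots,u_m]=b_0\big(\Psi(\theta)-\mathbb E\varphi(\delta\xi)\big),\qquad\mathbb E[T-h\mid\bar B]=(\bar B-b_0)\,\mathbb E\varphi(\delta\xi).$$

For a fixed $\theta$, (7) and (F4) give $\mathcal E(R)\ge c/\sqrt m$ and $\mathcal E(R)\ge c/\sqrt l$.

**Step 2: the term $\sqrt{q/m}$.** Let $q\ge2$ and $k=\min(q-1,m)$. Let $t_j$ be the first coordinate of $u_j$, and let $u_j'\in\mathbb R^k$ contain the next $k$. Put

$$\Gamma=\frac1{\sqrt m}\sum_j\mathrm{sign}(t_j)u_j',\qquad\tau=\frac{|\Gamma|}{\sqrt m},\qquad\theta_\pm=\frac1{\sqrt2}\Big(1,\ \pm\frac\Gamma{|\Gamma|},\ 0\Big).$$

The vector $\Gamma$ is standard Gaussian and independent of $(t_j)$. Given both, $u_j'\cdot\Gamma/|\Gamma|$ is normal with mean $\mathrm{sign}(t_j)\tau$ and variance $1-1/m$. Since $\varphi$ is even,

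$$\mathbb E\Psi(\theta_\pm)=\mathbb E\varphi\big(\delta(|t_1|+\xi'\pm\tau)/\sqrt2\big),$$

where $t_1$, $\tau$ and $\xi'\sim N(0,1-1/m)$ are independent. Integrating the second expansion in (7) between the two arguments gives

$$\mathbb E[\Psi(\theta_+)-\Psi(\theta_-)]=2b\delta^2\,\mathbb E|t_1|\,\mathbb E\tau+O\big(\delta^4\,\mathbb E[\tau+\tau^4]\big).$$

Here $\mathbb E\tau\ge c\sqrt{k/m}$ and $\mathbb E[\tau+\tau^4]\le4\sqrt{k/m}$. For small enough $\delta$, the difference is at least $c\sqrt{k/m}$. Also $\sup_\theta|\Psi(\theta)-\mathbb E\varphi(\delta\xi)|\ge(\Psi(\theta_+)-\Psi(\theta_-))/2$. With Step 1, this proves $\mathcal E(R)\ge c\min\{1,\sqrt{q/m}\}$ for every $q$.

**Step 3: the radius term.** For a large absolute constant $C_2$, let

$$M=\min\Big\{m,\ \Big\lfloor\frac{\log_+(R/(dq))}{C_2\,(q+n/(dq))}\Big\rfloor\Big\}.$$

If $M<q$, then either $m<q$ or the radius term is at most $C_2q/m$, and Step 2 suffices. Assume $M\ge q$. It is enough to prove $\mathcal E(R)\ge cM/m$. We do so by aligning the first $M$ features with $y$.

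Let $U$ have rows $u_1,\dots,u_M$. Let $\pi$ be the law of a $d\times q$ matrix with independent entries having the triangular density on $[-\rho,\rho]$, where $\rho=R/\sqrt{dq}$. It is supported in the ball of radius $R$. Its characteristic function $\hat\pi$ is a product of factors in $[0,1]$, each with integral $C/\rho$. Define

$$\Xi=\sum_{N\ne0}\hat\pi(X^TNU),$$

where $N$ ranges over $n\times M$ integer matrices with entries in $[-3,3]$.

*The sum $\Xi$ is usually small.* Condition on $U$ in the event of Lemma 3. For a given $N$, put $r=\min(\mathrm{rank}\,N,q)$. Applying the lemma to $r$ independent rows of $N$ gives $(NU_r)^T(NU_r)\succeq s_M^2I$. Hence $X^TNU_r$ is a centered log-concave vector in $\mathbb R^{dr}$ with covariance at least $s_M^2I$. By (F3), its density is at most $(256\sqrt{dq}/s_M)^{dr}$. Bounding the other factors of $\hat\pi$ by one,

$$\mathbb E_X\hat\pi(X^TNU)\le\Big(\frac{Cdq}{Rs_M}\Big)^{dr}=:e^{-\Lambda dr}.$$

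For large $C_2$ we have $\Lambda\ge20M(1+n/(dq))$. Thus $\Lambda d\ge20(n+M)$ and $\Lambda dq\ge20nM$.

A matrix of rank $r$ is determined by the $r$ rows and $r$ columns through a nonsingular minor. So at most $(nM)^r7^{r(n+M)}\le e^{3r(n+M)}$ of the matrices $N$ have rank $r$. We use this count for $r<q$, and the count $7^{nM}$ for the remaining matrices. It follows that

$$\mathbb E_X\Xi\le\sum_{r\ge1}e^{-17r(n+M)}+e^{-18nM}<\frac1{2400}.$$

By Markov's inequality and Lemma 3, $\mathbb P(\Xi<1/24)\ge0.98$.

*An aligned projection exists.* Let $\sigma=1-\bar y^2$. Since $y_i\tilde y_i=|\tilde y_i|$, we have $\sigma=n^{-1}\sum_iy_i\tilde y_i=n^{-1}\sum_i|\tilde y_i|$. On the torus of angles $(\vartheta_{ij})_{i\le n,\,j\le M}$, define

$$A=\frac1{nM}\sum_{i,j}\tilde y_i\cos\vartheta_{ij},\qquad\Pi=\prod_{i,j}\tfrac23(1+y_i\cos\vartheta_{ij})^2\ge0.$$

The mean of $\Pi$ is $1$, the mean of $A\Pi$ is $2\sigma/3$, and $|A|\le\sigma$. Therefore $(A-0.6\sigma)\Pi$ has constant Fourier coefficient $\sigma/15$, and all its coefficients have modulus at most $1.6\sigma$. Its degree in each angle is at most three.

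Substitute $\vartheta_{ij}=x_i^TWu_j+\beta_j$. Since $\sum N_{ij}x_i^TWu_j=\langle W,X^TNU\rangle$,

$$\int(A-0.6\sigma)\,\Pi\,d\pi(W)\ge\sigma\Big(\frac1{15}-1.6\,\Xi\Big).$$

If $\sigma>0$ and $\Xi<1/24$, the right side is positive, so some $W$ in the ball has $A>0.6\sigma$.

Put $c_j(W)=n^{-1}\sum_i\tilde y_if_j(W^Tx_i)$ and

$$\Phi(W)=\frac1M\sum_{j\le M}c_j(W)^2-\frac{\tilde y^TK_W\tilde y}{n^2}.$$

At the projection just found, the first term is at least $2A^2\ge0.72\sigma^2$. The second is always at most $\sigma^2/2$, because the entries of $K_W$ lie in $[0,1]$ and the positive and negative parts of $\tilde y$ each sum to $n\sigma/2$. Also $\Phi(0)=0$, so $\sup_W\Phi\ge0$ in every case.

By (F3), $\mathbb E\sigma=(1-1/n)\mathrm{Var}(y_1)\ge0.46$. Consequently

$$\mathbb E\sup_{\|W\|_F\le R}\Phi(W)\ge0.22\,(0.46^2-0.02)>0.04.$$

Averaging $T(W)-h(W)$ over all features other than $f_1,\dots,f_M$ gives $b_0(M/m)\Phi(W)$. Hence $\mathcal E(R)\ge0.04\,b_0M/m$. ∎

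### Proof of Theorem 2

The condition on $n$ gives $n+dq^2\le2n$ and $dq\log(dq)/(nm)\le1/m$. The lower bound therefore follows from Proposition 2.

For the upper bound we may assume $q\le m$, since $|\mathrm{Err}|\le8$. Put $\eta=(dqm)^{-1/2}$. Choose $R_0=e^{C_3mq}$, with the absolute constant $C_3$ large enough that

$$R_0s_m/q\ge2\cdot3^m,\qquad R_0/\sqrt q\ge m.$$

The condition on $n$ gives $dq\log(1+2R_0/\eta)\le Cn$. By Proposition 1,

$$\mathcal E(R_0)\le C\sqrt{aq/m}+C/\sqrt l.\tag{8}$$

It remains to treat the shell $\mathcal S=\{W:R_0\le\|W\|_F\le R\}$, if it is nonempty. There we bound the nonnegative quantities $h$ and $T$ separately.

**Step 1: the exact statistic is small.** For $W\in\mathcal S$ we have $\|W\|_{\rm op}\ge m$. If $w$ is a leading left singular vector of $W$, then

$$0\le(K_W)_{ij}\le\mathbf 1\{|w\cdot(x_i-x_j)|\le m^{-1/2}\}+e^{-m/2}.$$

The entries of $HLH$ have modulus at most four. So $h(W)$ is at most $4e^{-m/2}$ plus four times the largest empirical mass of a slab of width $2/\sqrt m$. Each such slab has probability at most $2/\sqrt m$ by (F3), and slabs have VC dimension $O(d)$. By (F2) and $n\ge dm$,

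$$\mathbb E\sup_{\mathcal S}h\le C/\sqrt m.\tag{9}$$

**Step 2: all but $q$ features are jointly sub-Gaussian.** Let $U$ have rows $u_1,\dots,u_m$. Condition on the features, with $U$ in the event of Lemma 3 for $M=m$. The complementary event contributes at most $4/(100m)$ to $\mathbb E\sup T$.

Fix $W\in\mathcal S$ with leading right singular vector $\theta$. Consider the vectors $\nu\in\{-1,0,1\}^m$ with $|\nu^TU\theta|<s_m/\sqrt q$. Their span has dimension less than $q$. Otherwise $q$ of them would form a matrix $N$ of rank $q$ with $|NU\theta|<s_m$, contradicting Lemma 3.

Choose $I\subset[m]$ with $|I|<q$ such that restriction to $I$ is injective on this span. Every nonzero $\nu\in\{-1,0,1\}^m$ that vanishes on $I$ lies outside the span, and so satisfies

$$|WU^T\nu|\ge\|W\|_{\rm op}\,|\nu^TU\theta|\ge R_0s_m/q\ge2\cdot3^m.$$

A marginal of $x$ in a unit direction has a unimodal density bounded by one, whose total variation is at most two. Hence $|\mathbb Ee^{\mathrm i\xi\cdot x}|\le2/|\xi|$. For all the vectors $\nu$ above, it follows that

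$$\big|\mathbb E_xe^{\mathrm ix\cdot WU^T\nu}\big|\le3^{-m}.\tag{10}$$

Write $f=(f_j(W^Tx))_{j\le m}$, and let $\alpha\in\mathbb R^m$ vanish on $I$. For $|s|\le1$ we have $e^{ts}\le\cosh t\,(1+s\tanh t)$. Therefore

$$\mathbb E_xe^{\alpha\cdot f}\le e^{|\alpha|^2}\,\mathbb E_x\prod_{j\notin I}\Big(1+\tanh(\sqrt2\alpha_j)\cos(u_j\cdot W^Tx+\beta_j)\Big)\le2e^{|\alpha|^2}.$$

For the last step, expand the product into exponentials. The constant term is one. There are fewer than $3^m$ other terms, their coefficients have modulus at most one, and (10) applies to each.

Now let $|\alpha|\le1$. Replacing $\alpha$ by $\xi\alpha/2$ and averaging over a standard normal scalar $\xi$ gives $\mathbb E_xe^{(\alpha\cdot f)^2/8}\le2\sqrt2$. For an arbitrary unit vector $\alpha$, the coordinates in $I$ contribute at most $\sqrt{2q}$ to $|\alpha\cdot f|$. Thus

$$\mathbb E_xe^{(\alpha\cdot f)^2/16}\le2\sqrt2\,e^{q/4}\le e^{2q}.$$

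The rows of $F_W$ are independent given the features, so $\mathbb E_Xe^{|F_W\alpha|^2/16}\le e^{2qn}$.

**Step 3: the approximate statistic is small.** Take an $\eta$-net $\mathcal N\subset\mathcal S$ with $\log|\mathcal N|\le D=dq\log(1+2R/\eta)$. Take also a $\frac12$-net of the unit sphere of $\mathbb R^m$ with at most $5^m$ points. The operator norm is at most twice the maximum over the latter net, so

$$\mathbb E_X\max_{W\in\mathcal N}\|F_W\|_{\rm op}^2\le64\,(2qn+m\log5+D).$$

Whatever the outcomes are, $H\hat LH$ is positive semidefinite with trace at most $2n$. Hence

$$T(W)\le\frac2n\|\hat K_W\|_{\rm op}=\frac{2\|F_W\|_{\rm op}^2}{nm}.$$

Using (6) to pass from the net to the shell,

$$\mathbb E\sup_{\mathcal S}T\le C\Big(\frac qm+\frac1n+\frac D{nm}+\frac1{\sqrt m}\Big).\tag{11}$$

The condition on $n$ gives $n\ge m$ and $D\le dq\log R+Cn$. Combining (8), (9) and (11), with $q/m\le\sqrt{q/m}$, proves the upper bound. ∎

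### Proof of Corollary 1

By Lemma 1, $a$ is bounded for fixed $q$. With $\eta=(dqm)^{-1/2}$ and $R\ge d^2$, we have $\log(1+2R/\eta)\le2\log R+\log(3qm)$. Since $d\le n$, Proposition 1 gives sufficiency.

For necessity, Proposition 2 first forces $m,l\to\infty$. It then forces $d\log R=o(nm)$, because $n+dq^2\le(1+q^2)n$ and $\log(R/(dq))\ge\frac12\log R-\log q$. ∎
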